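# Finite termination of augmented Lagrangian methods under possible infeasibility: zero feasibility tolerance and worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study augmented Lagrangian methods of Kort–Bertsekas type for inequality constrained problems that may be infeasible. We assume that bounds on the data are known and that subproblems can be solved globally to a prescribed accuracy. Gonçalves, Melo and Prudente proved finite termination, without a rate, for a positive feasibility tolerance and bounded multipliers. We give an algorithm that uses the same subproblems and allows the feasibility tolerance to be zero, provided the penalty function satisfies a flattening condition, as the usual penalties do. On every problem at positive distance $\delta$ from ill-posedness, it finds an exactly feasible, approximately optimal point or proves infeasibility after $O(\ln(1/\delta))$ subproblems. For a positive feasibility tolerance $\varepsilon$ and the power penalty of exponent $\alpha$, a second algorithm needs at most $(\alpha+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ subproblems. We also prove lower bounds for deterministic methods that see the problem only through the subproblems. The flattening condition is necessary. For power penalties, both counts are optimal among methods whose penalty parameters have the optimal order, and the second count is optimal with its leading constant.

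## 1 Introduction

An augmented Lagrangian method replaces a constrained problem by a sequence of subproblems with simple constraints. When these are solved globally, the method becomes a tool for global optimization [4], and it should then come with a stopping test whose verdict can be trusted. Birgin, Martínez and Prudente [6] gave such a test for the quadratic Powell–Hestenes–Rockafellar (PHR) function. Gonçalves, Melo and Prudente [9, Theorem 8] extended it to the class of Kort and Bertsekas [2, 11]. Their algorithm keeps the multipliers bounded. After finitely many iterations it either proves infeasibility or returns a point that is $\varepsilon_{\rm feas}$-feasible and $\varepsilon_{\rm opt}$-optimal.

That theorem requires $\varepsilon_{\rm feas}>0$. Hence an infeasible problem may be reported as solved, and the reported value may lie far below the optimal one. The theorem also bounds neither the number of subproblems nor the penalty parameters.

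Other work has relaxed the boundedness of the multipliers [3, 8, 12, 18] and described the limiting behavior on infeasible convex problems [1]. For local subproblem solutions, Birgin and Martínez [5] showed that $O(\ln^2(1/\varepsilon))$ outer iterations yield approximate stationarity or local infeasibility; see [3] for an extension. The order $\varepsilon^{-2}$ for the quadratic penalty parameter, and its tightness, appear in [14]. Exactly feasible points have been obtained by tightening the constraints, in penalty methods [19], semi-infinite programming [13] and branch-and-bound [10].

We keep the subproblems of [9] and change the choice of their parameters. Assuming known bounds on the data, we prove the following.

- **Zero tolerance (Theorem 4).** Under a flattening condition (W3) on the penalty, Algorithm 1 stops with $\varepsilon_{\rm feas}=0$ whenever the distance $\delta$ to ill-posedness is positive. It uses $O(\ln(1/\delta))$ subproblems. If $\delta=0$, no answer survives all small perturbations of the data. For $\varepsilon_{\rm feas}>0$, the algorithm gives the conclusion of [9, Theorem 8] for the whole class, with explicit bounds and without (W3), compactness or continuity.
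- **A sublogarithmic count (Theorem 5).** For $\varepsilon_{\rm feas}>0$ and penalties of polynomial growth, Algorithm 2 uses $O(\Lambda/\ln\Lambda)$ subproblems. Here $\Lambda$ is essentially $\ln(1/\max\{v,\varepsilon_{\rm feas}\})$, and $v$ is the least constraint violation.
- **Lower bounds (Theorems 6 and 7).** These concern deterministic methods that access the problem only through the subproblems, with any multiplier rule. Condition (W3) is necessary. With one constraint, the penalty parameters of Algorithm 1 are worst-case optimal for every penalty in the class, up to a constant factor in $\delta$ and an additive constant. For power penalties, both counts are optimal among methods whose penalty parameters have the optimal order.

Several ideas are borrowed. Combining lower bounds with interior upper bounds comes from [10, 13, 19], although we create the interior effect by multipliers alone. The progress test resembles that of [7], and distance to ill-posedness is Renegar's notion [16]. The product estimate in Theorem 5 is in the spirit of Radzik's analysis of Newton's method for fractional problems [15].

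Section 2 presents the problem and the penalty functions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 contains closing remarks.

**Notation** We write $e=(1,\dots,1)$ and $y_+$ for the componentwise positive part of $y$. Vector inequalities are componentwise, and $\inf\emptyset=+\infty$.

## 2 The problem and the Lagrangian functions

Let $\Omega\subset\mathbb R^n$ be nonempty, $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^m$. The problem is

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\ x\in\Omega. \tag{1}$$

We assume that constants $f_{\min}<f_{\max}$ and $M>0$ are known such that

$$f_{\min}\le f(x)\le f_{\max},\qquad g(x)\ge-Me\qquad(x\in\Omega),$$

and we put $\Delta=f_{\max}-f_{\min}$. Such constants exist in the setting of [9], where $\Omega$ is compact and $f,g$ are continuous. There, the bounds on $f$ are computed by interval arithmetic.

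For $\lambda\in\mathbb R^m_+$ and $\rho>0$, the augmented Lagrangian is

$$L(x,\lambda,\rho)=f(x)+\sum_{i=1}^m h_{\lambda_i,\rho}(g_i(x)),\qquad h_{t,\rho}(u)=\frac{W(\rho u,t)}{\rho}.$$

The Kort–Bertsekas class is defined by conditions (H1)–(H7) of [9]. We assume only two of their consequences (see [9, Remark 1]):

**(W1)** for each $t\ge0$, the function $W(\cdot,t)$ is convex, differentiable and nondecreasing, with $W(0,t)=0$ and $W'_s(0,t)=t$;

**(W2)** $W(s,0)/s\to\infty$ as $s\to\infty$.

We write $h$ for $h_{t,\rho}$ when the pair is clear. This function is convex and nondecreasing, and

$$h(0)=0,\qquad h(u)\ge tu,\qquad h_{t,\theta\rho}(u)=h_{t,\rho}(\theta u)/\theta\quad(\theta>0). \tag{2}$$

In particular, $h_{0,\rho}$ vanishes on $(-\infty,0]$. For zero feasibility tolerance we need the following *flattening condition*:

**(W3)** there are $s_j>0$ and $t_j\ge0$ such that $W'_s(-s_j,t_j)\to0$ and $W(-s_j,t_j)/s_j\to-\infty$.

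The next two examples are the two families considered in [9].

**Example 1** Let $\phi$ be strictly convex and continuously differentiable, with $\phi(0)=\phi'(0)=0$ and $\phi'(s)\to\pm\infty$ as $s\to\pm\infty$. Set

$$W(s,t)=\min_{\sigma\ge s}\,[t\sigma+\phi(\sigma)].$$

Then $W'_s(s,t)=(t+\phi'(s))_+$. For $s<0$, averaging this derivative over $[s,0]$ gives

$$W(s,t)/s\le W'_s(s,t)+D(s),\qquad D(s):=\phi(s)/s-\phi'(s).$$

When $t=-\phi'(s)$, equality holds and $W'_s(s,t)=0$. So (W3) holds if and only if $\sup_{s<0}D(s)=\infty$.

This is the case for $\phi(s)=|s|^\alpha/\alpha$ with $\alpha>1$, which defines the *power penalty*. The choice $\alpha=2$ is the PHR function [17]. It is also the case for $|s|^\alpha/\alpha+s^2/2$ and for $\cosh s-1$. It fails for $\phi(s)=(1+|s|)\ln(1+|s|)-|s|$, where $D(s)=1-\ln(1+|s|)/|s|$.

**Example 2** Let $W(s,t)=t\psi(s)+\xi(s)$ satisfy (W1) and (W2), where $\psi$ is convex and bounded below, $\psi(0)=0$, $\psi'>0$, and $\xi=0$ on $(-\infty,0]$. As $s\to\infty$,

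$$s\psi'(-s)\le2[\psi(-s/2)-\psi(-s)]\to0.$$

The choice $t=(s/\psi'(-s))^{1/2}$ therefore verifies (W3). So every explicit penalty listed in [9] satisfies (W3).

Our algorithms use two special kinds of parameters. Let $0<r\le M$. We call $(t,\rho)$ an *exterior pair at level $r$* if

$$h(r)\ge\Delta+r,\qquad h(-M)\ge-\frac r{4m},$$

and an *interior pair at level $r$* if

$$h(-r)\le-(\Delta+r),\qquad h(-M)\ge h(-r)-\frac r{4m}.$$

In both cases $h$ is almost constant up to some point and then rises by more than $\Delta$ over an interval of length $r$. That interval is $[0,r]$ in the first case and $[-r,0]$ in the second. Let $E(r)$ and $I(r)$ be the infima of $\rho$ over the exterior and the interior pairs at level $r$, respectively. They do not depend on $f$, $g$ or $\Omega$ except through $\Delta$, $M$ and $m$.

**Lemma 1**

(i) *$E$ is finite. An exterior pair at level $r$ is exterior at every level $r'\in[r,M]$, so $E$ is nonincreasing.*

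(ii) *$I(\theta r)\ge I(r)/\theta$ for $0<\theta\le1$. In particular, $I$ is nonincreasing.*

(iii) *$I$ is finite on $(0,M]$ if and only if (W3) holds.*

*Proof* (i) By (W2), $(0,\rho)$ is exterior for large $\rho$. If $(t,\rho)$ is exterior at level $r\le r'$, convexity gives $h(r')\ge(r'/r)h(r)\ge\Delta+r'$. The second requirement only becomes weaker as the level grows.

(ii) Let $(t,\rho)$ be interior at level $\theta r$, and put $\tilde h=h_{t,\theta\rho}$. By (2),

$$\tilde h(-r)=\frac{h(-\theta r)}\theta\le-(\Delta+r),\qquad \tilde h(-M)\ge\frac{h(-M)}\theta\ge\tilde h(-r)-\frac r{4m}.$$

So $(t,\theta\rho)$ is interior at level $r$.

(iii) Assume (W3), and take $t=t_j$ and $\rho=s_j/r$. Then $h(-r)=rW(-s_j,t_j)/s_j\to-\infty$. By convexity, $h(-r)-h(-M)\le MW'_s(-s_j,t_j)\to0$. So the pair is interior for large $j$.

Conversely, let $(t,\rho)$ be interior at a level $r<\min\{1,M^2\}$, and put $s=\rho\sqrt r$. Then

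$$\frac{W(-s,t)}s=\frac{h(-\sqrt r)}{\sqrt r}\le-\frac\Delta{\sqrt r},\qquad 0\le W'_s(-s,t)\le\frac{h(-r)-h(-\sqrt r)}{\sqrt r-r}\le\frac{r}{4m(\sqrt r-r)}.$$

Letting $r\to0$ gives (W3). □

**Example 3** Consider the power penalty, and put $\beta=\alpha/(\alpha-1)$. We have

$$tu\le h(u)\le tu+\rho^{\alpha-1}|u|^\alpha/\alpha\qquad(u\in\mathbb R). \tag{3}$$

The pair $(0,\rho)$ is exterior when $\rho^{\alpha-1}r^\alpha=\alpha(\Delta+r)$. The pair $((\rho r)^{\alpha-1},\rho)$ is interior when $\rho^{\alpha-1}r^\alpha=\beta(\Delta+r)$, because then $h=-(\Delta+r)$ on $(-\infty,-r]$.

Conversely, let $r\le M/2$. By (3), exterior and interior pairs satisfy, respectively,

$$\Delta\le h(r)+h(-r)\le\frac{2\rho^{\alpha-1}r^\alpha}\alpha,\qquad \Delta\le h(-2r)-2h(-r)\le\frac{\rho^{\alpha-1}(2r)^\alpha}\alpha.$$

Hence $E(r)$ and $I(r)$ both have exact order $r^{-\beta}$.

For the penalty $W(s,t)=t(\exp(s)-1)+s_+^3/3$, take $\rho=r^{-1}\ln(1+4m(\Delta+r)/r)$. Then $t=\rho r/(4m)$ gives an exterior pair, and $t=\rho(\Delta+r+r/(4m))$ gives an interior pair.

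A point $x\in\Omega$ is an *$\varepsilon$-solution of subproblem $(\lambda,\rho)$* if $L(x,\lambda,\rho)\le L(z,\lambda,\rho)+\varepsilon$ for all $z\in\Omega$. Its *bound* is $\ell=L(x,\lambda,\rho)-\varepsilon$. Define the value function

$$p(u)=\inf\{f(x):x\in\Omega,\ g(x)\le ue\}\qquad(u\in\mathbb R),$$

which is nonincreasing. Since $L(z,\lambda,\rho)\le f(z)$ for feasible $z$, we always have

$$\ell\le p(0). \tag{4}$$

In particular, $\ell>f_{\max}$ proves that (1) is infeasible. This is a form of the test in [6, 9].

**Lemma 2** *Let $0<r\le M$ and $\varepsilon\le r/4$. Let $x$ be an $\varepsilon$-solution of subproblem $(te,\rho)$, with bound $\ell$.*

(i) *If $(t,\rho)$ is exterior at level $r$, then*

$$\ell>f_{\max}\qquad\text{or}\qquad\big[\,g(x)\le re\ \text{ and }\ f(x)\le\ell+r/2\,\big]. \tag{5}$$

(ii) *If $(t,\rho)$ is interior at level $r$ and $p(-r)<\infty$, then $g(x)<0$ and $f(x)\le p(-r)+r/2$.*

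*Proof* (i) Every term $h(g_i(x))$ is at least $-r/(4m)$, so $\ell\ge f(x)-r/2$. If some $g_i(x)>r$, that term is at least $\Delta+r$. In that case $\ell\ge f_{\min}+\Delta+r/2>f_{\max}$.

(ii) Let $z\in\Omega$ satisfy $g(z)\le-re$. Comparing $x$ with $z$ gives

$$f(x)+\sum_{i=1}^m\,[h(g_i(x))-h(-r)]\le f(z)+r/4.$$

Each bracket is at least $-r/(4m)$, so $f(x)\le f(z)+r/2$. Taking the infimum over $z$ gives the stated bound. If some $g_i(x)\ge0$, its bracket is at least $\Delta+r$. Then $f(z)-f(x)\ge\Delta+r/2$, which is impossible. □

## 3 Algorithms

Fix $\varepsilon_{\rm feas}\ge0$ and $\varepsilon_{\rm opt}>0$. A *correct answer* is either a true declaration that (1) is infeasible, or a point $y\in\Omega$ with

$$g(y)\le\varepsilon_{\rm feas}\,e,\qquad f(y)\le p(0)+\varepsilon_{\rm opt}.$$

For $\varepsilon_{\rm feas}=0$, a correct answer decides feasibility. On a feasible problem it also satisfies $p(0)\le f(y)\le p(0)+\varepsilon_{\rm opt}$.

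Define the *margin* of (1) by

$$\delta=\sup\{r>0:\ p(-r)+r\le p(r)+\varepsilon_{\rm opt}\}, \tag{6}$$

where $\infty\le\infty$ counts as true and $\delta=0$ if the set is empty. By monotonicity, the inequality in (6) holds for all $r\in(0,\delta)$. If (1) is infeasible, then $\delta$ equals the least violation

$$v=\inf_{x\in\Omega}\|g(x)_+\|_\infty.$$

The next result shows that $\delta$ measures the distance to ill-posedness. Perturbations are measured in the supremum norm.

**Proposition 3** *Let $\varepsilon_{\rm feas}=0$.*

(i) *If $0<r<\delta$, some answer stays correct under all perturbations of $(f,g)$ of size at most $r/3$. Conversely, if $0<\eta\le\varepsilon_{\rm opt}$ and some answer stays correct under all continuous perturbations of size at most $\eta$, then $\delta\ge\eta$.*

(ii) *Let $\Omega$ be compact and $f,g$ continuous. Then $\delta>0$ if and only if (1) is infeasible or some $y\in\Omega$ has $g(y)<0$ and $f(y)<p(0)+\varepsilon_{\rm opt}$.*

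(iii) *The problem with constraints $g(x)\le be$ has positive margin for all but at most $1+\Delta/\varepsilon_{\rm opt}$ real numbers $b$.*

*Proof* (i) Let $0<r<\delta$. If $p(r)=\infty$, all the perturbed problems are infeasible. Otherwise $p(-r)<\infty$, and we choose $y$ with $g(y)\le-re$ and $f(y)\le p(-r)+r/3$. This point is feasible for every perturbed problem $(\tilde f,\tilde g)$. Any other feasible point $z$ of that problem has $g(z)\le re$, so

$$\tilde f(y)\le p(-r)+2r/3\le f(z)+\varepsilon_{\rm opt}-r/3\le\tilde f(z)+\varepsilon_{\rm opt}.$$

For the converse, suppose first that the answer is a declaration of infeasibility. The perturbation $g-\eta e$ shows that $p(\eta)=\infty$, so $\delta\ge\eta$.

Now suppose that the answer is a point $y$. The perturbation $g+\eta e$ shows that $g(y)\le-\eta e$. Let $z\ne y$ satisfy $g(z)\le\eta e$. Replace $g$ by $g-\eta e$, and add to $f$ a continuous function with values in $[0,\eta]$ that equals $\eta$ at $y$ and $0$ at $z$. Correctness gives $f(y)+\eta\le f(z)+\varepsilon_{\rm opt}$. This inequality also holds for $z=y$. Hence $p(-\eta)+\eta\le p(\eta)+\varepsilon_{\rm opt}$.

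(ii) By compactness, $p(r)\to p(0)$ as $r\downarrow0$, and $v>0$ if (1) is infeasible. So assume that (1) is feasible. A point $y$ as in the statement satisfies $p(-r)+r\le f(y)+r\le p(r)+\varepsilon_{\rm opt}$ for small $r$. Conversely, $0<r<\delta$ implies $p(-r)<p(0)+\varepsilon_{\rm opt}$, which provides such a point.

(iii) If the margin vanishes at $b$, the one-sided limits satisfy $p(b+)<\infty$ and $p(b-)\ge p(b+)+\varepsilon_{\rm opt}$. The monotone function $p$ has at most one infinite jump, and its finite jumps add up to at most $\Delta$. □

A procedure that knows the data only to finite precision cannot distinguish (1) from nearby problems. By part (i), it can be required to stop with $\varepsilon_{\rm feas}=0$ only when $\delta>0$. The next example shows that the algorithm of [9] can fail even then.

**Example 4** Minimize $-x$ subject to $x^3\le0$ and $x\in[-1,1]$. The margin is positive by Proposition 3(ii). For any $W$, $\lambda$ and $\rho$, the function $L(\cdot,\lambda,\rho)$ has value $0$ and slope $-1$ at the origin, so its minimum is negative. If $\lambda\le\varepsilon_{\rm opt}^{-2}$, then (2) gives

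$$L(x,\lambda,\rho)\ge|x|(1-\lambda x^2)\ge0\qquad(-\varepsilon_{\rm opt}\le x\le0).$$

Thus, for any fixed multiplier bound and all small $\varepsilon_{\rm opt}$, no exact subproblem solution is a correct answer with $\varepsilon_{\rm feas}=0$.

In the following algorithm, the exterior and interior pairs at level $r$ are chosen with $\rho\le E(r)+1$ and $\rho\le I(r)+1$, respectively.

**Algorithm 1** Let $\gamma>1$, $0<\tau<1$, $\rho_1>0$, $0<r_1\le M$ and $\lambda^1\in\mathbb R^m_+$. Set $k\leftarrow1$.

**Step 1 (Subproblem)** Compute an $r_k/4$-solution $x^k$ of subproblem $(\lambda^k,\rho_k)$, with bound $\ell_k$.

**Step 2 (Progress test)** If $(x^k,\ell_k)$ satisfies (5) with $r=r_k$, set $\rho_{k+1}=\rho_k$. Otherwise, take an exterior pair $(t,\rho)$ at level $r_k$. Replace $x^k$ and $\ell_k$ by an $r_k/4$-solution of subproblem $(te,\rho)$ and its bound, and set $\rho_{k+1}=\max\{\rho_k,\min\{\gamma\rho_k,\rho\}\}$.

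**Step 3 (Infeasibility test)** If $\ell_k>f_{\max}$, stop and declare (1) infeasible.

**Step 4 (Interior subproblem)** If (W3) holds, take an interior pair $(t,\rho)$ at level $r_k$ and compute an $r_k/4$-solution $y^k$ of subproblem $(te,\rho)$. Otherwise, set $y^k=x^k$.

**Step 5 (Feasibility and optimality test)** If some $y\in\{y^k,x^k\}$ satisfies $g(y)\le\varepsilon_{\rm feas}e$ and $f(y)\le\ell_k+\varepsilon_{\rm opt}$, stop and return $y$.

**Step 6 (Update)** Choose any $\lambda^{k+1}\in\mathbb R^m_+$. Set $r_{k+1}=\tau r_k$ and $k\leftarrow k+1$, and return to Step 1.

Step 6 admits the usual first-order multiplier estimate, without truncation. As long as that estimate passes the progress test, $\rho_k$ stays fixed and no exterior pair is used. The worst-case guarantee, however, comes from the prescribed pairs.

To state the main result, put $\bar\varepsilon=\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}\}$ and

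$$r_*=\min\{r_1,\max\{\delta,\bar\varepsilon\}\},\quad R=\max\{E,I\}\qquad\text{if (W3) holds},$$

$$r_*=\min\{r_1,\bar\varepsilon\},\quad R=E\qquad\text{otherwise}.$$

**Theorem 4** *Every answer given by Algorithm 1 is correct. Suppose that $\varepsilon_{\rm feas}>0$, or that (W3) holds and $\delta>0$. Then $r_*>0$, and the algorithm stops within*

$$K=2+\left\lfloor\frac{\ln(r_1/r_*)}{\ln(1/\tau)}\right\rfloor$$

*iterations. It solves at most $3K$ subproblems, and none has a penalty parameter larger than $\max\{\rho_1,R(\tau r_*)+1\}$.*

*Proof* Correctness follows from (4). The index $K$ is the first one with $r_K<r_*$, and therefore $r_K\ge\tau r_*$.

Suppose that iteration $K$ is reached and does not stop at Step 3. Write $r=r_K$. By Lemma 2(i), condition (5) always holds at the end of Step 2. Hence

$$g(x^K)\le re,\qquad p(r)\le f(x^K)\le\ell_K+r/2.$$

If $r<\bar\varepsilon$, then $x^K$ passes the test in Step 5. Otherwise (W3) holds and $r<\delta$. In that case (6) gives

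$$p(-r)\le p(r)+\varepsilon_{\rm opt}-r\le\ell_K+\varepsilon_{\rm opt}-r/2<\infty.$$

By Lemma 2(ii), $g(y^K)<0$ and $f(y^K)\le\ell_K+\varepsilon_{\rm opt}$. So $y^K$ passes the test.

Each iteration solves at most three subproblems. All levels used are at least $\tau r_*$, and $R$ is nonincreasing by Lemma 1. Hence every prescribed pair has $\rho\le R(\tau r_*)+1$. The update in Step 2 then gives the bound for $\rho_k$. □

For the PHR function with $\varepsilon_{\rm feas}=0$, this amounts to $O(\ln(1/\delta))$ subproblems with penalty parameters $O(\delta^{-2})$.

**Remark 1** Condition (W3) can be avoided if one is allowed to modify the constraints, as in [10, 13, 19]. For an exterior pair at level $r$, the function $\tilde h(u)=h(u+r)-h(r)$ is nondecreasing, vanishes at $0$, and satisfies the two interior inequalities. The proof of Lemma 2(ii) uses nothing else. So Step 4 may instead use an exterior pair with the constraints $g+re$. For this variant, Theorem 4 holds for every $W$, with $r_*=\min\{r_1,\max\{\delta,\bar\varepsilon\}\}$ and $R=E$.

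We now return to $\varepsilon_{\rm feas}>0$. One subproblem then suffices if its penalty parameter is large enough, but this overpenalizes problems that are far from feasible. Geometric growth avoids that at a logarithmic cost. We show that the cost can be made sublogarithmic under the polynomial growth condition

**(W4)** there is $\alpha>1$ such that $W(\kappa s,0)\ge\kappa^\alpha W(s,0)$ for all $s>0$ and $0<\kappa\le1$.

The power penalty satisfies (W4) with its own exponent. Let $\rho_0(r)$ be the least $\rho>0$ with $h_{0,\rho}(r)=\Delta+r$. It exists because $h_{0,\rho}(r)$ is continuous and nondecreasing in $\rho$, with limits $0$ and $\infty$. The pair $(0,\rho_0(r))$ is exterior at level $r$, and $\rho_0$ is nonincreasing by Lemma 1(i).

**Algorithm 2** Set $r_1=M$ and $k\leftarrow1$.

**Step 1 (Subproblem)** Compute a $\min\{r_k/4,\varepsilon_{\rm opt}\}$-solution $x^k$ of subproblem $(0,\rho_0(r_k))$, with bound $\ell_k$. Put $v_k=\|g(x^k)_+\|_\infty$.

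**Step 2 (Infeasibility test)** If $\ell_k>f_{\max}$, stop and declare (1) infeasible.

**Step 3 (Feasibility test)** If $v_k\le\varepsilon_{\rm feas}$, stop and return $x^k$.

**Step 4 (Update)** Set $r_{k+1}=v_k/2$ and $k\leftarrow k+1$, and return to Step 1.

This is a pure penalty method. Theorem 7 will show that, for power penalties, multipliers cannot improve its leading term.

**Theorem 5** *Assume (W4) and $\varepsilon_{\rm feas}>0$. Put*

$$\nu=\min\{M,\max\{v,\varepsilon_{\rm feas}\}\},\qquad\Lambda=\ln(M/\nu),\qquad A=3\lceil\log_2(2m)\rceil+M/\Delta.$$

*Algorithm 2 stops with a correct answer and uses no penalty parameter larger than $\rho_0(\nu/2)$. If its first $N\ge1$ iterations do not stop, then*

$$N\ln(N/A)\le\alpha\Lambda.$$

*In particular, it solves at most $(\alpha+o(1))\Lambda/\ln\Lambda$ subproblems as $\Lambda\to\infty$, with $m$, $M$ and $\Delta$ fixed.*

*Proof* Write $h_k=h_{0,\rho_0(r_k)}$. Since $h_k\ge0$, we have $f(x^k)\le\ell_k+\varepsilon_{\rm opt}$. Correctness therefore follows from (4).

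Suppose that iterations $1,\dots,N$ do not stop. Lemma 2(i) gives $\nu\le v_k\le r_k$ for $k\le N$. Thus $r_{k+1}\le r_k/2$, and all levels are at least $\nu/2$. This proves the bound on the penalty parameters.

Put $\kappa_k=v_k/r_k\in(0,1]$ and $q=\lceil\log_2(2m)\rceil$. By (W4),

$$h_k(v_k)\ge\kappa_k^\alpha\Delta.$$

For $k\le N-q$ we have $v_{k+q}\le2^{-q}v_k\le v_k/(2m)$. By convexity,

$$\sum_{i=1}^mh_k(g_i(x^{k+q}))\le m\,h_k\big(v_k/(2m)\big)\le h_k(v_k)/2.$$

Comparing $x^k$ with $x^{k+q}$ in the $k$th subproblem gives

$$f(x^k)+h_k(v_k)\le f(x^{k+q})+h_k(v_k)/2+r_k/4,$$

and consequently

$$\kappa_k^\alpha\Delta/2\le f(x^{k+q})-f(x^k)+r_k/4.$$

Sum this over $k\le N-q$. The differences of $f$ split into at most $q$ telescoping sums, each at most $\Delta$, and $\sum_kr_k\le2M$. Each of the at most $q$ remaining numbers $\kappa_k^\alpha$ is at most $1$. Hence

$$\sum_{k=1}^N\kappa_k^\alpha\le 3q+M/\Delta=A.$$

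The arithmetic–geometric mean inequality now yields

$$\nu\le v_N=2^{1-N}M\prod_{k=1}^N\kappa_k\le M(A/N)^{N/\alpha}.$$

Taking logarithms proves the inequality for $N$. Termination and the asymptotic bound follow. □

For the power penalty, Example 3 gives $\rho_0(\nu/2)\le C\nu^{-\beta}$, with $C$ depending only on $\alpha$, $\Delta$ and $M$.

## 4 Lower bounds

In this section a *method* is a deterministic procedure that knows $W$, $m$, $f_{\min}$, $f_{\max}$, $M$ and the tolerances. Its only access to (1) is to submit a triple $(\lambda,\rho,\varepsilon)$ with $\varepsilon>0$. It then receives an $\varepsilon$-solution $x$ of that subproblem, together with $f(x)$ and $g(x)$. After each reply it submits another triple, declares infeasibility, or returns one of the points received.

A method is *sound* if its answers are correct on every problem, whichever admissible replies it receives. It *solves* a problem if it stops for all admissible replies. It *needs* a resource if it uses that resource for some admissible replies. Algorithms 1 and 2 and the algorithm of [9] are sound methods.

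We normalize $f_{\min}=0$ and $f_{\max}=\Delta$. All problems below have a compact set $\Omega\subset\mathbb R^2$, the objective $f(x)=x_2$ and linear constraints. They therefore satisfy the assumptions of [9].

### 4.1 Penalty parameters and zero tolerance

**Theorem 6** *Let $m=1$ and $0<r\le\bar r:=\min\{M/16,\Delta/20\}$.*

(i) *Let $\varepsilon_{\rm opt}=r$ and $0\le\varepsilon_{\rm feas}\le r$. There is a problem with $\delta=r$ such that every sound method solving it needs a penalty parameter of at least $E(8r)$.*

(ii) *Let $\varepsilon_{\rm opt}=\Delta/2$ and $\varepsilon_{\rm feas}=0$. There is a problem $P_r$ with $\delta=r$ such that every sound method solving it needs a penalty parameter of at least $I(16r)$ and a multiplier of at least $\Delta/(2r)-1$. If (W3) fails, no sound method solves $P_r$ when $r$ is small.*

(iii) *Keep the tolerances of (ii), and let $C\ge1$. Suppose that a sound method solves every $P_{r'}$ with $0<r'\le\bar r$, using only penalty parameters at most $I(r'/C)$ on $P_{r'}$. Then on some $P_{r'}$ with $r'\ge r$ it needs more than $\ln(\bar r/r)/\ln(32C)$ subproblems.*

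*Proof* Throughout, $g(x)=x_1$.

(i) Let $\Omega=\{(2r,0),(-M,\Delta)\}$. From (6), $\delta=r$. Reply to every request with an exact minimizer. The only correct answer is $(-M,\Delta)$.

That answer becomes incorrect if the point $b=(0,\Delta-2r)$ is added to $\Omega$. By soundness, some reply is not an exact minimizer for the enlarged problem. For the corresponding pair $(t,\rho)$, the point $b$ has a smaller value of $L$ than both points of $\Omega$. That is,

$$h(2r)>\Delta-2r,\qquad h(-M)>-2r.$$

By convexity, $h(8r)\ge4(\Delta-2r)\ge\Delta+8r$. So $(t,\rho)$ is exterior at level $8r$, and $\rho\ge E(8r)$.

(ii) Put

$$\Omega_0=\big([0,M]\times\{0\}\big)\cup\big(\{-M\}\times[\Delta/2,\Delta]\big),\qquad z_r=(-r,\Delta/2-r).$$

Let $P_0$ be the problem on $\Omega_0$, and $P_r$ the problem on $\Omega_0\cup\{z_r\}$. All these problems have optimal value $0$. By (6), $P_r$ has margin $r$.

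On $\Omega_0$, the minimum of $L$ is $\min\{0,\Delta/2+h(-M)\}$. It is attained at $(0,0)$ or $(-M,\Delta/2)$. Since $\varepsilon>0$, we can always reply with a nearby point of $\Omega_0$ different from these two. Such a point is infeasible or has $f>\Delta/2$, so it is not a correct answer. A sound method therefore submits an infinite sequence of pairs $(t_k,\rho_k)$ in this run on $P_0$.

Say that a pair *sees* $z_r$ if $L(z_r,t,\rho)<\min_{\Omega_0}L(\cdot,t,\rho)$. This means that

$$h(-r)<r-\Delta/2,\qquad h(-M)>h(-r)-r. \tag{7}$$

Until a pair sees $z_r$, all our replies are admissible for $P_r$ as well. If the method solves $P_r$, there is therefore a first index $k(r)$ whose pair sees $z_r$. Moreover, the first $k(r)$ requests are also made in an admissible run on $P_r$.

Let $(t,\rho)$ satisfy (7). Since $h(-r)\ge-tr$, we obtain $t>\Delta/(2r)-1$. Put $\tilde h=h_{t,\rho/4}$, so that $\tilde h(u)=4h(u/4)$. Then

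$$\tilde h(-16r)\le4h(-r)<4r-2\Delta\le-(\Delta+16r),$$

$$\tilde h(-M)\ge4h(-M)>4h(-r)-4r\ge\tilde h(-16r)-4r.$$

Thus $(t,\rho/4)$ is interior at level $16r$, and

$$\rho_{k(r)}\ge I(16r). \tag{8}$$

If (W3) fails, Lemma 1 gives $I(16r)=\infty$ for small $r$. Then no pair sees $z_r$, and the method does not solve $P_r$.

(iii) Put $a_j=\bar r(32C)^{1-j}$ for $j\ge1$. If $i>j$, then $16a_i\le a_j/(2C)$. By (8), Lemma 1(ii) and the hypothesis,

$$\rho_{k(a_i)}\ge I\big(a_j/(2C)\big)\ge2I(a_j/C)\ge2\rho_{k(a_j)}.$$

So the indices $k(a_j)$ are pairwise distinct. There are $N=1+\lfloor\ln(\bar r/r)/\ln(32C)\rfloor$ values $a_j\ge r$, and one of them has $k(a_j)\ge N$. □

Suppose that $m=1$ and (W3) holds. By parts (i) and (ii), the worst case over problems and tolerances with margin $r$ requires a penalty parameter of at least $R(16r)$. For $r\le r_1$, Algorithm 1 uses at most $\max\{\rho_1,R(\tau r)+1\}$. For power penalties, Example 3 shows that Algorithm 1 satisfies the hypothesis of (iii) with a suitable $C$. Its logarithmic count then has the optimal order.

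### 4.2 The number of subproblems for a positive tolerance

For the power penalty, Theorem 6(i) and Example 3 show that the order $\nu^{-\beta}$ of the penalty parameters in Algorithm 2 cannot be lowered in general. Among methods that respect this order, the count in Theorem 5 is asymptotically exact.

**Theorem 7** *Let $W$ be the power penalty of exponent $\alpha$, let $m=2$, and fix $C>0$. For each $\varepsilon_{\rm feas}>0$, consider a sound method that uses only penalty parameters at most $C\nu^{-\beta}$ on every problem, with $\nu$ as in Theorem 5. Put $\Lambda=\ln(M/\varepsilon_{\rm feas})$. As $\varepsilon_{\rm feas}\to0$, the method needs at least*

$$(\alpha-o(1))\,\Lambda/\ln\Lambda$$

*subproblems on some feasible problem, and also on some infeasible problem with $\varepsilon_{\rm feas}<v\le2\varepsilon_{\rm feas}$.*

*Proof* Let $J$ be the largest integer with $M2^{-J}>\varepsilon_{\rm feas}$. Put $u_j=M2^{-j}$ for $1\le j\le J$, and $u_{J+1}=0$. The points $(\pm u_j,(j-1)\Delta/J)$ are said to have *index* $j$.

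Let $Q_i$ be the problem with $g(x)=(x_1,-x_1)$ in which $\Omega$ consists of the points of index at most $i$. For $i\le J$, the problem $Q_i$ is infeasible and has $v=\nu=u_i$. The problem $Q_{J+1}$ is feasible.

Run the method on $Q_{J+1}$ and reply with exact minimizers. Consider a request $(\lambda,\rho)$, and put $w=|\lambda_1-\lambda_2|$. By (3), every point of index $j$ has

$$L\ge(j-1)\Delta/J-wu_j.$$

For $j\ge2$, one of the two points of index $j-1$ has

$$L\le(j-2)\Delta/J-wu_{j-1}+2\rho^{\alpha-1}u_{j-1}^\alpha/\alpha.$$

Since $u_{j-1}\ge u_j$, a reply of index $j\ge2$ is possible only if

$$\Delta/J\le2\rho^{\alpha-1}u_{j-1}^\alpha/\alpha. \tag{9}$$

Let $i_0=1$, and let $i_k$ be the largest index among the first $k$ replies. While $i_k\le J$, the method cannot stop, because $Q_{J+1}$ is feasible and no point received is $\varepsilon_{\rm feas}$-feasible. Moreover, the run so far is an admissible run on $Q_{i_k}$. The next penalty parameter is therefore at most $Cu_{i_k}^{-\beta}$. Substituting in (9) gives

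$$\Delta/J\le(2/\alpha)\,C^{\alpha-1}\,2^{-\alpha(j-1-i_k)}.$$

For large $J$, it follows that

$$i_{k+1}\le i_k+d,\qquad d=1+\frac1\alpha\log_2\frac{2C^{\alpha-1}J}{\alpha\Delta}.$$

So at least $J/d$ requests are made up to and including the first reply of index $J+1$, and infinitely many if no such reply occurs. The same requests are made in an admissible run on $Q_J$, for which $\varepsilon_{\rm feas}<v\le2\varepsilon_{\rm feas}$. Finally, $J=\Lambda/\ln2+O(1)$ gives $J/d=(\alpha-o(1))\Lambda/\ln\Lambda$. □

## 5 Conclusions

Under condition (W3), the finite termination theorem of [9] extends to zero feasibility tolerance on every problem with positive margin. The subproblems keep their form, but their multipliers must be allowed to grow. For methods that use only these subproblems, (W3) cannot be dropped.

For power penalties, and among deterministic methods with penalty parameters of optimal order, the worst-case number of subproblems is now determined. Exact feasibility takes $\Theta(\ln(1/\delta))$ subproblems. A positive tolerance $\varepsilon$ takes $(\alpha+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, so the leading constant for the PHR function is $2$.

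These results count global subproblem solutions, as in [6, 9], and do not bound the cost of each one. Feasible problems in which an equality is written as two inequalities have margin zero, so for them our guarantee requires a positive tolerance. We have not determined the optimal count for exponential penalties with a positive tolerance.

## References

1. Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)
2. Bertsekas, D.P.: Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York (1982)
3. Birgin, E.G., De Marchi, A., Mehlitz, P.: Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697 (2026)
4. Birgin, E.G., Floudas, C.A., Martínez, J.M.: Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. **125**, 139–162 (2010)
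5. Birgin, E.G., Martínez, J.M.: Complexity and performance of an augmented Lagrangian algorithm. Optim. Methods Softw. **35**, 885–920 (2020)
6. Birgin, E.G., Martínez, J.M., Prudente, L.F.: Augmented Lagrangians with possible infeasibility and finite termination for global nonlinear programming. J. Glob. Optim. **58**, 207–242 (2014)
7. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds. SIAM J. Numer. Anal. **28**, 545–572 (1991)
8. Dolgopolik, M.V.: Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974 (2024)
9. Gonçalves, M.L.N., Melo, J.G., Prudente, L.F.: Augmented Lagrangian methods for nonlinear programming with possible infeasibility. J. Glob. Optim. **63**, 297–318 (2015)
10. Kirst, P., Füllner, C.: On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. Comput. Optim. Appl. (2025). doi:10.1007/s10589-025-00652-5
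11. Kort, B., Bertsekas, D.P.: Combined primal-dual and penalty methods for convex programming. SIAM J. Control Optim. **14**, 268–294 (1976)
12. Luo, H.Z., Sun, X.L., Li, D.: On the convergence of augmented Lagrangian methods for constrained global optimization. SIAM J. Optim. **18**, 1209–1230 (2007)
13. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**, 1291–1308 (2011)
14. Necoara, I., Patrascu, A., Glineur, F.: Complexity of first order inexact Lagrangian and penalty methods for conic convex programming. arXiv:1506.05320 (2015)
15. Radzik, T.: Newton's method for fractional combinatorial optimization. In: Proc. 33rd IEEE Symposium on Foundations of Computer Science, pp. 659–669 (1992)
16. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
17. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
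18. Wang, C.Y., Li, D.: Unified theory of augmented Lagrangian methods for constrained global optimization. J. Glob. Optim. **44**, 433–458 (2009)
19. Zabotin, Ya.I., Fukin, I.A.: Algorithms in the penalty method with approximation of the admissible set. Russian Math. (Iz. VUZ) **48**(1), 33–44 (2004)
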